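# Sharp Move Bounds for Deterministic Partial-Scan Source Seeking

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many moves a robot with an offset scalar sensor needs to reach a point where the gradient of an unknown planar field has norm at most $\varepsilon$. We use the model of Wang and Sitaldin. The field has one stationary point and known bounds on its initial gap and first three derivatives, the noise is sub-Gaussian, and motion is exact. Their strategy takes $O(\varepsilon^{-2})$ moves and requires $\varepsilon$ to exceed a floor set by the sensor offset. We give a strategy that works for every $\varepsilon>0$ and every fixed positive scan angle, and that takes $O(\varepsilon^{-1})$ moves with high probability. If the source lies within a fixed distance $R$, it takes only $\frac12\log_\phi(1/\varepsilon)+O(1)$ moves, where $\phi$ is the golden ratio. Among deterministic strategies, as $\varepsilon\to0$, the first bound is optimal up to a constant factor. The second is optimal up to an additive constant when $R$ is at least one scan length. The number of measurements per scan is polynomial in $1/\varepsilon$.

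## I. Introduction

In source seeking, a robot must approach the extremum of a field that it can sample only at its sensor. Typical tasks are tracing a chemical leak and homing on a radio or acoustic emitter. A sensor mounted away from the robot center can sample a circular arc while the robot turns in place. It is then natural to ask how often the robot must relocate before its task is complete.

Many source-seeking laws use extremum seeking, with periodic [2], [3] or random [4] excitation. Others fit a gradient to samples taken by one vehicle [5] or by a formation [6]. Wang and Sitaldin [1] introduced the partial-scan-and-move model studied here. They compute a gradient confidence set from each scan and prove that descent steps reach an $\varepsilon$-stationary point in $O(\varepsilon^{-2})$ moves, provided $\varepsilon$ exceeds the bias of a single scan.

Our work is also related to the query complexity of stationary points in low dimension, initiated by Vavasis [7]. Bubeck and Mikulincer [8] trap a gradient flow between parallel cuts. Hollender and Zampetakis [9] refine this idea and obtain the optimal deterministic count of $\Theta(1/\varepsilon)$ value queries on the plane. On a fixed square with a Lipschitz Hessian, Zhou, Sugiyama and Suzuki [10] obtain $O(\varepsilon^{-1/3})$, and Sun and Bao [11] prove a matching deterministic lower bound. Spending one move per query therefore already gives order $1/\varepsilon$ for noiseless measurements, but the count remains polynomial even in a bounded region. In one variable, logarithmic counts are known [12], and Kiefer [13] proved the optimality of Fibonacci search, of which golden-section search is the limit. Multivariable extensions, without a corresponding optimality theorem, go back at least to [14].

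In this paper, we use each scanned arc as a *cut* that confines the search. The trap condition and the two-cut update come from [8], [9], the use of higher-order models in trapping from [10], and the placement of the cuts from [13]. One part of the lower bound uses a hidden path in the manner of [7]. Under the assumptions of [1], we make three contributions. (i) We remove the accuracy floor and the scan-design condition from the main theorem of [1]. (ii) We bound the number of moves by $\frac12\log_\phi(1/\varepsilon)$, with $\phi=(1+\sqrt5)/2$, plus a term that grows at most linearly with the distance to the source and is always $O(1/\varepsilon)$. (iii) For small $\varepsilon$, we prove that deterministic strategies can improve neither the coefficient of the logarithm nor the order of the second term, and that randomized strategies also need $\Omega(\log(1/\varepsilon))$ moves.

## II. Partial-Scan Source Seeking and Its Move Count

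### A. Scan-and-Move Setup

Let $e(\theta)=(\cos\theta,\sin\theta)$. The robot obeys $\dot p=v\,e(\theta)$ and $\dot\theta=\omega$, with $v,\omega\in\mathbb R$. Its sensor is at $p+\rho e(\theta)$, where $\rho>0$. In episode $k$, the center stays at $p_k$ while the robot observes
$$
\mathsf y_{k,i}=F\big(p_k+\rho e(\theta_k+\alpha_{k,i})\big)+\nu_{k,i},\qquad \alpha_{k,i}\in[0,\bar\alpha].
$$
Here $\theta_k$ is the heading on arrival and $\bar\alpha\in(0,2\pi]$ is the permitted scan angle. We call $\ell:=\rho\bar\alpha$ the *scan length*. A *move* is a rotation followed by a straight translation, and every change of episode counts as one move. The assumptions are those of [1].

**Assumption 1.** The field $F\in C^3(\mathbb R^2)$ has exactly one stationary point $p^\star$, which is its global minimizer, and $\{F\le F(p_0)\}$ is compact. For known positive constants, $\|\nabla F\|\le G$, $\|D^2F\|\le L$ and $\|D^3F\|\le M_3$ everywhere, and $F(p_0)-F(p^\star)\le\Delta_0$.

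**Assumption 2.** Each bearing is selected before the corresponding measurement. Given the past, $\nu_{k,i}$ has mean zero and is sub-Gaussian with known variance proxy $\sigma^2$. Commanded rotations and translations are executed exactly.

*Problem Statement:* Given $\varepsilon>0$ and $\delta\in(0,1)$, stop with probability at least $1-\delta$ at a point $p_K$ with $\|\nabla F(p_K)\|\le\varepsilon$, using as few moves $K$ as possible.

By Assumption 2, the robot knows its pose relative to its initial pose, so we write $p=(x,y)$ with $p_0=0$. We rely on this more than [1] does, because we compare measurements from different episodes. Any pose can be reached in two moves: drive to the line through the target along the desired heading, turn, and drive along that line. Hence any arc of radius $\rho$ and angle at most $\bar\alpha$ can be scanned at a cost of two moves.

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\log^+=\max\{0,\log\}$.

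### B. Limits of the Existing Guarantee

For a parameter $\eta\in(0,1)$, Theorem 3 of [1] gives
$$
K\le K_{\max}=\left\lceil\frac{2L\Delta_0}{\eta^2\varepsilon^2}\right\rceil
\quad\text{provided}\quad
\frac{\bar\beta_m}{\rho\sqrt{m\kappa_m}}\le\frac{(1-\eta)\varepsilon}{4}.\tag{1}
$$
Here $m$ is the number of samples per scan, $\bar\beta_m\ge M_3\rho^3\sqrt m/6$, and $\kappa_m$ is the least eigenvalue of a Gram matrix with a diagonal entry equal to one. Thus $\kappa_m\le1$, and (1) forces
$$
\varepsilon>\tfrac23M_3\rho^2.\tag{2}
$$
No estimator based on a single circle avoids a bias of this order [1, Lemma 1]. The next section avoids it by combining neighboring arcs.

## III. Field and Gradient Estimation from Partial Scans

### A. Field Estimation along an Arc

We use a standard consequence of the Lagrange formula. Suppose $|g'''|\le M$ and the values of $g$ at $-d,0,d$ are known up to an error $E$. Then their quadratic interpolant $\tilde g$ satisfies
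$$
|\tilde g-g|\le\tfrac54E+\tfrac1{15}Md^3\quad\text{on }[-d,d].\tag{3}
$$

**Lemma 1 (Arc estimate).** Let $\tau>0$ and $\delta'\in(0,1)$. One scan yields a continuous function $\hat F$ on the scanned arc such that, conditionally on the past, $|\hat F-F|\le\tau$ on the whole arc with probability at least $1-\delta'$.

*Proof.* The third derivative of $F$ with respect to arc length is bounded by $M_\rho=M_3+3L/\rho+G/\rho^2$. Put
$$
J=\big\lceil\ell(M_\rho/\tau)^{1/3}\big\rceil,\qquad
n=1+\left\lceil\frac{8\sigma^2}{\tau^2}\log\frac{4J+2}{\delta'}\right\rceil.\tag{4}
$$
Average $n$ measurements at each of $2J+1$ equally spaced bearings, including the endpoints. By the sub-Gaussian martingale tail bound and a union bound, all averages are accurate to $\tau/2$ with probability at least $1-\delta'$. Interpolate on consecutive triples. By (3), the error is at most $5\tau/8+\tau/15<\tau$. ∎

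Where scanned arcs overlap, $\hat F$ denotes the smallest available estimate. It is lower semicontinuous, so the minima taken below exist.

### B. Gradient Estimation from Parallel Arcs

Let $\lambda=\rho\sin(\min\{\bar\alpha,\pi/8\})$, so that $\ell/17\le\lambda\le\ell$. Let $h$ be the $2\lambda$-periodic function with $h(x)=\rho-\sqrt{\rho^2-x^2}$ on $[-\lambda,\lambda]$. It is $\frac12$-Lipschitz, and $0\le h\le\lambda/5$. Define the 2-Lipschitz functions
$$
X(p)=x-h(y),\qquad Y(p)=y-h(x),\qquad Z=\max\{|X|,|Y|\}.
$$
The part of a level curve of $Y$ above an interval $[j\lambda,(j+1)\lambda]$ is an arc that one scan covers. Consequently, for any interval $I$,
$$
\{Y=t,\ X\in I\}\ \text{ is covered by at most }\ |I|/\lambda+3\ \text{ scans}.\tag{5}
$$
The same holds with $X$ and $Y$ exchanged. Write $\mathcal A_t=\{Y=t,\ 0\le x\le\lambda\}$.

**Lemma 2 (Gradient on a strip).** Let $0<w\le\lambda/4$, and suppose $|\hat F-F|\le\tau$ on $\mathcal A_{t-2w}$, $\mathcal A_t$ and $\mathcal A_{t+2w}$. Then one can compute a continuous $\hat g$ on $\{\lambda/4\le x\le3\lambda/4,\ |Y-t|\le w\}$ with
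$$
\|\hat g-\nabla F\|\le 2\tau/w+M_3w^2.\tag{6}
$$

*Proof.* Interpolate the three arc estimates quadratically along each vertical line. By (3), the resulting function $\tilde F$ has error at most $\frac54\tau+\frac8{15}M_3w^3$ on $\{0\le x\le\lambda,\ |Y-t|\le2w\}$. If $p$ is in the strip of the lemma, this set contains $p\pm we_1$ and $p\pm we_2$, where $e_1,e_2$ are the coordinate vectors. Put
$$
\hat g_i(p)=\frac{\tilde F(p+we_i)-\tilde F(p-we_i)}{2w}.
$$
The truncation error of a central difference is at most $M_3w^2/6$. Each coordinate therefore has error at most $\frac54\tau/w+\frac7{10}M_3w^2$. Multiplying by $\sqrt2$ gives (6). ∎

Three scans thus determine the gradient to order $\varepsilon$ on a whole strip of width of order $\sqrt{\varepsilon/M_3}$. It remains to find such a strip containing a point of small gradient.

## IV. Scan-and-Cut Strategy

### A. Traps and Cut Decisions

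Let $Q$ be compact, $q\in Q$ and $\mu\ge0$. Following [9], we call $(Q,q)$ a *$\mu$-trap* if
$$
F(p)+\mu\|p-q\|>F(q)\quad\text{for all }p\in\partial Q.\tag{7}
$$
A $\mu$-trap contains a point with gradient norm at most $\mu$. Indeed, a minimizer $z$ of $F+\mu\|\cdot-q\|$ on $Q$ is interior by (7), and $F(p)\ge F(z)-\mu\|p-z\|$ near $z$.

The next result adapts the parallel trap of [8], [9] to curved cuts and inexact values.

**Proposition 1 (Cut decision).** Let $(Q,q)$ be a $\mu$-trap, let $U$ be 2-Lipschitz, and let $t_1<t_2$. Suppose $|\hat F-F|\le\tau$ at $q$ and on $W=Q\cap U^{-1}(\{t_1,t_2\})$. Then one can compute $q'\in W\cup\{q\}$ and a set $Q'$, equal to $Q\cap\{U\le t_2\}$ or $Q\cap\{U\ge t_1\}$, such that $(Q',q')$ is a $\mu'$-trap with
$$
\mu'=\mu+\frac{20\tau}{t_2-t_1}.
$$

*Proof.* Minimize $\hat F+\mu\|\cdot-q\|$ over $W$. If the minimum is at most $\hat F(q)-2\tau$, let $q'$ be a minimizer. Otherwise, or if $W$ is empty, let $q'=q$. In both cases $F(q')+\mu\|q'-q\|\le F(q)$. By the triangle inequality, $(Q,q')$ is a $\mu$-trap.

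For $p\in W$, the quantity $\hat F(p)+\mu\|p-q'\|$ is at least $\hat F(q')$ in the first case and at least $\hat F(q')-2\tau$ in the second. Hence
$$
F(p)+\mu\|p-q'\|\ge F(q')-4\tau\quad\text{on }W.\tag{8}
$$
If $U(q')\le(t_1+t_2)/2$, take $Q'=Q\cap\{U\le t_2\}$. Any $p\in\partial Q'\setminus\partial Q$ has $U(p)=t_2$, so $\|p-q'\|\ge(t_2-t_1)/4$. Replacing $\mu$ by $\mu'$ adds at least $5\tau$ to the left side of (8), which gives (7). The other case is symmetric. ∎

**Golden step:** Given $U(Q)\subset[t,t+s]$, apply Proposition 1 with $t_1=t+\phi^{-2}s$ and $t_2=t+\phi^{-1}s$. Keep the corresponding interval, $[t,t_2]$ or $[t_1,t+s]$. ▲

The new interval has length $s/\phi$. The level that remains in its interior is one of the two levels of the next step. Each step increases $\mu$ by $20\phi^3\tau/s$. If steps are repeated until the length is at most $s_*$, the total increase is at most
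$$
\frac{20\phi^3\tau}{s_*}\sum_{i\ge0}\phi^{-i}=\frac{20\phi^5\tau}{s_*}\le\frac{222\,\tau}{s_*}.\tag{9}
$$

### B. Strategy and Move Bound

Set
$$
w=\min\left\{\frac\lambda4,\sqrt{\frac{\varepsilon}{8M_3}}\right\},\qquad \tau=\frac{\varepsilon w}{1200}.\tag{10}
$$
The $i$th scan uses Lemma 1 with this $\tau$ and with $\delta'=\delta/(i(i+1))$.

**Expansion:** Let $s_0=0$ and $s_j=2^j\lambda$ for $j\ge1$. For $j=0,1,\dots$, cover $W_j=\{Z=s_j\}$ by scans, noting that $W_0=\{p_0\}$. Record the minimum $\hat m_j$ of $\hat F$ on $W_j$ and a minimizer $q_j$. Stop at the first $j\ge1$ with
$$
\hat m_j\ge\hat m_{j-1}-\varepsilon s_j/32.\tag{11}
$$
Set $Q=\{Z\le s_j\}$, $q=q_{j-1}$ and $\mu=\varepsilon/4$. ▲

**Coarse cuts:** Starting from the intervals $[-s_j,s_j]$, alternate golden steps for $U=X$ and $U=Y$, scanning the required cuts. Stop when both intervals have length at most $\lambda/4$. ▲

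Since $h$ is $\frac12$-Lipschitz, any two points of $Q$ now satisfy $\|p-p'\|_\infty\le\lambda/4+\frac12\|p-p'\|_\infty$, and so $\|p-p'\|_\infty\le\lambda/2$. Shift the origin horizontally so that $Q\subset\{\lambda/4\le x\le3\lambda/4\}$, and redefine $Y$ and $\mathcal A_t$ in the shifted coordinates. Then $Y(Q)$ lies in an interval of length $\lambda$, and each cut $Q\cap\{Y=t\}$ lies in the single arc $\mathcal A_t$.

**Fine cuts:** Starting from this interval, perform golden steps for $U=Y$ until its length is at most $2w$. With $t$ its midpoint, scan the three arcs of Lemma 2. Move to a minimizer of $\|\hat g\|$ on $Q$ and stop. ▲

The strategy is deterministic and needs no bound on the distance to the source.

**Theorem 1 (Move bound).** Let Assumptions 1 and 2 hold. For every $\varepsilon>0$, $\delta\in(0,1)$ and $\bar\alpha\in(0,2\pi]$, with probability at least $1-\delta$ the strategy stops at a point with $\|\nabla F(p_K)\|\le\varepsilon$, and
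$$
\boxed{K\le\frac12\log_\phi^+\frac{M_3\ell^2}{\varepsilon}+\frac C\ell\min\left\{\|p^\star-p_0\|,\frac{\Delta_0}{\varepsilon}\right\}+C.}\tag{12}
$$
Every scan has angle at most $\min\{\bar\alpha,\pi/8\}$.

*Proof.* By a union bound, all scans are accurate to $\tau$ with probability at least $1-\delta$. We work on this event and denote the minimum in (12) by $R_\varepsilon$.

*Expansion.* Let $m_j=\min_{W_j}F$, and note that $2\tau<\varepsilon s_j/64$ for $j\ge1$. Suppose (11) fails at all indices up to some $j\ge2$. Then $m_i<m_{i-1}-\varepsilon s_i/64$ for $1\le i\le j$. Since $m_0=F(p_0)$, this gives $s_j<64\Delta_0/\varepsilon$.

Also $m_j<m_{j-1}\le F(p_0)$. Because the initial sublevel set is compact, $F$ attains its minimum over $\{Z\ge s_{j-1}\}$, and it does so off $W_{j-1}$. The minimizer is stationary, so it is $p^\star$. Hence $s_{j-1}<Z(p^\star)\le2\|p^\star-p_0\|$.

These two bounds show that the expansion stops at an index $j$ with $s_j\le4\lambda+128R_\varepsilon$. By (5) and a geometric sum, it uses at most $C(1+R_\varepsilon/\lambda)$ scans.

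At that index, every $p\in\partial Q\subset W_j$ satisfies $\|p-q\|\ge(s_j-s_{j-1})/2\ge s_j/4$. By (11),
$$
F(p)\ge F(q)-2\tau-\frac{\varepsilon s_j}{32}>F(q)-\frac\varepsilon4\|p-q\|.
$$
Thus $(Q,q)$ is an $\varepsilon/4$-trap.

*Coarse cuts.* By (5), a pair of steps at interval length $s>\lambda/4$ needs at most $4(s/\lambda+3)\le52s/\lambda$ scans. The lengths decrease geometrically from $2s_j$, so this stage also uses at most $C(1+R_\varepsilon/\lambda)$ scans. Each scan so far costs at most two moves.

*Fine cuts.* There are $n=\lceil\log_\phi(\lambda/(2w))\rceil$ steps. The first needs two scans and each later step needs one, so the stage has $n+4$ scans in all. The arc $\mathcal A_t$ is scanned from the center $(0,t+\rho)$ with initial heading $-\pi/2$. The robot passes from one such scan to the next in a single move, by turning back to this heading and driving forward or backward. By (10),
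$$
n\le\tfrac12\log_\phi^+(M_3\ell^2/\varepsilon)+3.
$$
Together with $\lambda\ge\ell/17$, this proves (12).

*Accuracy.* By (9) and $w\le\lambda/4$, the final trap has
$$
\mu\le\frac\varepsilon4+2\cdot\frac{222\tau}{\lambda/4}+\frac{222\tau}{2w}\le\frac\varepsilon4+\frac{555\tau}{w}.
$$
It contains a point with gradient norm at most $\mu$. Applying (6) at that point and at $p_K$ gives
$$
\|\nabla F(p_K)\|\le\mu+\frac{4\tau}w+2M_3w^2\le\frac\varepsilon4+\frac{559\,\varepsilon}{1200}+\frac\varepsilon4<\varepsilon.\qquad∎
$$

Theorem 1 needs neither (1) nor (2). For each field satisfying Assumption 1, convex or not, the number of moves is at most $\frac12\log_\phi(1/\varepsilon)+O(1)$ as $\varepsilon\to0$. The number of measurements is not logarithmic. By (4) and (10), with the field constants and scan geometry fixed, each scan takes $O\big(\varepsilon^{-1/2}+\sigma^2\varepsilon^{-7/2}\log\frac1{\varepsilon\delta}\big)$ of them.

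### C. Very Short Scans

If (1) holds and $\ell\ge\varepsilon/L$, then (2) and (12) give $K\le CK_{\max}$. If $\ell<\varepsilon/L$, a simpler variant gives the same bound. Run only the first two stages, with $h\equiv0$, $\lambda=\varepsilon/L$, $w=\lambda/4$ and $\tau=\varepsilon w/1200$. Estimate $F$ on a segment of length $\lambda$ by linear interpolation between 41 equally spaced point estimates of accuracy $\tau/2$, each obtained in its own episode. Interpolation adds an error of at most $L\lambda^2/12800<\tau/2$.

The proof above then gives, in $C(1+L\Delta_0/\varepsilon^2)$ moves, a trap with $\mu\le0.62\varepsilon$ and diameter at most $0.36\varepsilon/L$. All its points are $\varepsilon$-stationary. With this variant, the move guarantee never exceeds that of [1] by more than an absolute factor.

## V. Lower Bounds on the Number of Moves

For $R\in[\ell,\infty]$, let $\mathscr F(R)$ be the set of fields satisfying Assumption 1 with $\|p^\star-p_0\|\le R$.

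In this section we strengthen the sensor. A *scan* is any set of diameter at most $2\ell$ on a circle of radius $\rho$, and its answer is the exact restriction of $F$ to that set. This covers every noiseless episode, even if the robot may choose its starting heading freely and turn in either direction. In the proofs we choose the unit of length so that $\ell=1$. Then $r_0:=10^{-3}\le\rho/100$.

Write $B(z,r)$ for an open disc. A *funnel with core* $B(z,r)$ is a continuous $f:\mathbb R^2\to\mathbb R$ such that:

- $f$ tends to infinity at infinity;
- $f-\|\cdot-z\|$ is constant on the core;
- $f$ is smooth and $\|\nabla f\|\ge\kappa$ on $\mathbb R^2\setminus\{z\}$.

Here $\kappa\in(0,1]$ is an absolute constant, small enough for Lemmas 3 and 5. All bounds on $D^jf$ below are for $j=1,2,3$.

### A. Hiding the Core at the End of a Valley

**Lemma 3 (Hidden core).** Any $m\ge0$ adaptively chosen scans can be answered consistently with one funnel $f$ whose core $B(z,r_0)$ meets none of them. Moreover, $\|z\|\le Cm$, $f(0)-f(z)\le Cm$, and $\|D^jf\|\le C(m+1)$ outside the core.

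*Proof.* For $m=0$, take $f=\|\cdot\|$. Now let $m\ge1$.

*A straight valley.* Fix a smooth even function $\chi$ that equals 1 on $[-1,1]$, vanishes outside $(-2,2)$, and has $\chi'<0$ on $(1,2)$. Fix a norm $V_0\ge\|\cdot\|$ that is smooth off the origin, even in each coordinate, and equal to $2|x|$ for $|y|\le|x|$. Its unit ball can be obtained by rounding the corners of $[-\frac12,\frac12]\times[-\frac34,\frac34]$. Put
$$
V(p)=\chi(2\|p\|)\,\|p\|+\big(1-\chi(2\|p\|)\big)V_0(p).
$$
Off the origin, $\nabla V$ is a convex combination of $p/\|p\|$ and $\nabla V_0$, plus a nonnegative multiple of $p$. Hence $xV_x\ge0$, $yV_y\ge0$ and $1\le\|\nabla V\|\le C$.

Let $A=1+\max(V_0-V)$. For $T\ge10$, define $V^T(x,y)=V(x-T,y)$ and
$$
H=V-V^T+2T+A,\qquad
\zeta=\chi\big(\operatorname{dist}(x,[0,T])\big)\chi(y),\qquad
\Phi=V-\zeta H.
$$
The triangle inequality for $V_0$ gives $1\le H\le CT$. Near $(0,0)$ and $(T,0)$ we have $\Phi=V^T-2T-A$. So $\Phi$ is smooth except at $(T,0)$, and
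$$
\nabla\Phi=(1-\zeta)\nabla V+\zeta\nabla V^T-H\nabla\zeta.
$$
The $y$-components of the three terms have a common sign. For $x\notin[0,T]$, so do their $x$-components, and therefore $\|\nabla\Phi\|_1\ge1$. For $x\in[0,T]$ we have $\zeta=\chi(y)$ and
$$
\|\nabla\Phi\|_1=\big\|(1-\zeta)\nabla V+\zeta\nabla V^T\big\|_1+H|\chi'(y)|.
$$
The first term is at least $\frac12$ when $\zeta$ is within a small absolute distance of 0 or 1. For all other $y$, $|\chi'(y)|\ge c$. Thus $\|\nabla\Phi\|\ge c$ off $(T,0)$.

*Bending the valley.* Consider a path from the origin with $n\ge1$ steps, each equal to $v_+=(10,1)$ or $v_-=(10,-1)$. Let its nodes be $(10i,y_i)$, let $z$ be the last node, and put $T=10n$. Let $\gamma(x)$ equal $y_i$ for $|x-10i|\le4$, be constant on each side of $[0,T]$, and pass between consecutive values by one fixed smooth monotone profile. Define
$$
f(x,y)=V(x,y)-(\zeta H)\big(x,y-\gamma(x)\big).
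$$
Where $|y-\gamma(x)|>2$, we have $f=V$. Where $|y-\gamma(x)|<3$, we have $V(x,y)=V(x,y-\gamma(x))$, because $\gamma=0$ for $x\le4$ and both sides equal $2x$ for $x>4$. So there $f(x,y)=\Phi(x,y-\gamma(x))$.

This shear and its inverse have bounded derivatives, and the shear is a translation near $z$. Hence $f$ is a funnel with core $B(z,r_0)$. It satisfies $f(0)-f(z)=2T$, and $\|D^jf\|\le CT$ outside the core.

For $x\le T-2$ and $|y|\le2$, we have $H=V+2x+A$, which does not depend on $T$. Extending the path therefore changes $f$ only within distance 6 of the old last node or of a new node.

*Choosing the path.* A *track* is a line parallel to $v_+$ or $v_-$ through a point of the lattice $\mathbb Zv_++\mathbb Zv_-$. Each scan *marks* the tracks within distance 6 of it, of which there are at most $C$. Start with a path of one step. We keep both tracks through the last node unmarked.

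When a new scan is chosen, add steps $v_+$ until the $v_-$-track through the last node is unmarked. Then add steps $v_-$ until the $v_+$-track is unmarked as well. Answer the scan with the new $f$.

The old last node and all new nodes lie on tracks that no earlier scan marked, so the earlier answers remain valid. The last node lies on an unmarked track, so the core meets no scan. Each added step leaves a marked track to which the path never returns. Hence $n\le1+Cm$, and the bounds follow. ∎

### B. Shrinking the Core by the Golden Ratio

Let $B=B(0,1)$. Call a circle *flat* if it meets $B$ and has radius at least 100. The next lemma shows that one scan leaves a free disc of relative radius $\phi^{-1}$, or else two scans leave one of relative radius $\phi^{-2}$, whatever their orientations.

**Lemma 4 (Free discs).** For every flat circle $\Gamma$, the set $B\setminus\Gamma$ contains either

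1. an open disc of radius $\phi^{-1}$, or
2. three open discs of radius $\phi^{-2}$ such that no flat circle meets all three.

If $\Gamma$ passes through the origin, the second alternative holds.

*Proof.* Put $a=\phi^{-2}=0.3819\ldots$ and $b=\phi^{-1}=1-a$. Inside $B$, a flat circle stays within $0.01$ of its tangent line at the point nearest the origin. Rotate so that the center of $\Gamma$ is on the $x$-axis and this nearest point is $(-\xi,0)$, with $0\le\xi<1$.

If $\xi\ge b-a$, the point $(a,0)$ is at distance $a+\xi\ge b$ from $\Gamma$. The disc $B((a,0),b)$ gives the first alternative.

Otherwise, take the discs of radius $a$ centered at $(-b,0)$ and $(0.40,\pm0.47)$. These centers have norm at most $b$, so the discs lie in $B$. The first misses $\Gamma$ because $b-\xi>a$. The other two lie in $\{x>0.018\}$ and also miss $\Gamma$.

All altitudes of the triangle of centers exceed $0.85$, and hence so does its width. A flat circle meeting all three discs would place the triangle in a strip of width $2(a+0.01)<0.8$, which is impossible. ∎

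To use the second alternative, we must answer the scan on $\Gamma$ before deciding on which side of it the source lies. The next lemma allows this, because its values on $\Gamma$ do not depend on the new core.

**Lemma 5 (Moving the core).** There is a fixed function $u$ with the following property. Let $\Gamma$ be flat, let $B(z,r)\subset B\setminus\Gamma$ with $r\ge\phi^{-2}$, and let $0<\eta\le\frac12$. Then there is a funnel $f$ with core $B(z,(1-\eta)r)$ such that:

- $f=u$ on $\Gamma$, and $f=\|\cdot\|$ outside a compact subset of $B$;
- $|f|\le C$ on $B$, and $\|D^jf\|\le C\eta^{-j}$ outside the core.

*Proof.* Let $u\ge0$ be a smooth nondecreasing function of $\|p\|$ that is constant for $\|p\|\le0.7$ and equals $\|p\|$ for $\|p\|\ge0.8$. Write $t=\|p-z\|$, and let $\partial_t$ be the derivative along rays from $z$. Since $\|z\|\le0.62$ and $t\le2$ on $B$, we have $\partial_tu\ge0$ on $B$, and $\partial_tu\ge0.09$ where $0.8\le\|p\|<1$.

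Let $\Gamma$ have center $z_\Gamma$ and radius $\varrho$. Put
$$
P(p)=\pm\frac{\|p-z_\Gamma\|^2-\varrho^2}{2\varrho},\qquad v(p)=-\frac{P(p)}{t},
$$
with the sign chosen so that $P(z)>0$. Then $v=0$ on $\Gamma$, and $P(z)\ge\operatorname{dist}(z,\Gamma)/2\ge0.19$. Expanding the quadratic $P$ about $z$ gives, on $B\setminus\{z\}$,
$$
\partial_tv=\frac{P(z)}{t^2}\mp\frac1{2\varrho}\ge\frac{0.19}4-\frac1{200}>\frac1{25}.
$$
On $B$ we have $|P|\le3$, $\|\nabla P\|\le2$ and $\|D^2P\|\le1$. So $v$ and its first three derivatives are bounded by absolute constants on $S=B\cap\{t\ge r/2\}$.

Fix a smooth cutoff $\psi$ equal to 1 for $\|p\|\le0.8$ and to 0 for $\|p\|\ge0.9$. For a sufficiently small absolute constant $\kappa_1\in(0,1]$, the function $g=u+\kappa_1\psi v$ satisfies
$$
g\ge-1,\qquad \partial_tg\ge\kappa_1/25\qquad\text{on }S.
$$
The second bound comes from $v$ where $\|p\|\le0.8$, and from $u$ elsewhere.

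Choose a smooth nonincreasing $\beta(t)$ equal to 1 for $t\le(1-\eta)r$ and to 0 for $t\ge(1-\eta/2)r$, with $|\beta^{(j)}|\le C\eta^{-j}$. Define
$$
f=\beta(t)(t-2)+\big(1-\beta(t)\big)g.
$$
Wherever $\beta'\ne0$, we have $t-2\le-1\le g$. Hence, on $B\setminus\{z\}$,
$$
\partial_tf=\beta+(1-\beta)\,\partial_tg+\beta'\cdot(t-2-g)\ge\kappa_1/25.
$$
On $\Gamma$, both $\beta$ and $v$ vanish, so $f=u$. Off the closed discs of radius $0.9$ about $0$ and of radius $(1-\eta/2)r$ about $z$, we have $f=\|\cdot\|$. The remaining bounds follow from the product rule. ∎

Translating, scaling lengths and values by the same factor, and adding a constant lets us apply Lemma 5 inside the core of any funnel. If that core has radius $r$, the funnel changes only there, and by at most $Cr$. Between the old core and the new one,
$$
\|D^jf\|\le C\eta^{-j}r^{1-j}.\tag{13}
$$

### C. Optimality of the Move Bound

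**Theorem 2 (Lower bound).** Let $\Delta_*=\min\{\Delta_0,G\ell,L\ell^2,M_3\ell^3\}$. There is $\varepsilon_0>0$, depending only on $\ell,G,L,M_3,\Delta_0$, such that the following hold for $0<\varepsilon\le\varepsilon_0$, $R\in[\ell,\infty]$ and noiseless measurements.

(a) If a deterministic strategy stops at an $\varepsilon$-stationary point within $K$ moves for every $F\in\mathscr F(R)$, then
$$
\boxed{K\ge\frac12\log_\phi\frac{M_3\ell^2}{\varepsilon}+\frac c\ell\min\left\{R,\frac{\Delta_*}{\varepsilon}\right\}-C.}\tag{14}
$$

(b) If a randomized strategy does so with probability at least $1-\delta$ for every $F\in\mathscr F(R)$, then $K\ge c(1-\delta)\log(M_3\ell^2/\varepsilon)-2$.

*Proof.* Both bounds are independent of the unit of length, so let $\ell=1$. For a small absolute constant $c_1$ and a large absolute constant $C_1$, put
$$
m=\left\lfloor c_1\min\{R,\Delta_*/\varepsilon\}\right\rfloor,\qquad
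N=\left\lfloor\frac12\log_\phi\frac{M_3r_0^2}{C_1\varepsilon}\right\rfloor,\qquad
r_*=r_0\phi^{-N}.
$$
Then $r_*^2\ge C_1\varepsilon/M_3$, and $N\ge1$ for small $\varepsilon$.

(a) Suppose $K+2\le m+N$. Run the strategy until it stops or has made $K+1$ scans. Append one fictitious scan containing the final robot center, and then arbitrary further scans as needed.

*Answering the scans.* Answer the first $m$ scans by Lemma 3. Treat the next $N$ in blocks of one or two, using one extra scan if the last block needs it. Consider a block that starts after $n<N$ of these scans. Let $\Gamma$ be the circle of its first scan, and put $\eta=\frac12\phi^{-(N-n)/2}$.

If $\Gamma$ misses the core, answer with the current funnel and end the block. Otherwise, $\Gamma$ is flat once the core is rescaled to $B$, and Lemma 4 applies.

- In the first alternative, move the core into the free disc by Lemma 5 and answer with the new funnel.
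- In the second, answer with the rescaled $u$ inside the core and with the current funnel outside it. Wait for the next scan, and choose one of the three discs that its circle misses. Move the core into that disc by Lemma 5, applied with $\Gamma$. Answer the second scan with the new funnel.

After each block, the funnel agrees with all answers and its core meets no scan. The product $\prod_{i\ge1}(1-\frac12\phi^{-i/2})$ is a positive absolute constant. So at the start of a block the core radius is at least $cr_0\phi^{-n}=cr_*\phi^{N-n}$, and the last core has radius at least $cr_*$. By (13), each block gives
$$
\|D^jf\|\le Cr_*^{1-j}\phi^{(N-n)(1-j/2)}\tag{15}
$$
between its old and new cores.

*The field.* Rescale the last core to $B$, and replace the cone $t=\|p\|$ there by $\chi(4t)t^2+(1-\chi(4t))t$. This function is smooth, equals $t$ for $t\ge\frac12$, and is stationary only at the center. Call the result $f$, and let $F=(2\varepsilon/\kappa)f$.

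Then $F$ is smooth, has compact sublevel sets, and has one stationary point $p^\star$, which is its global minimizer. Outside the last core, $\|\nabla F\|\ge2\varepsilon$.

The core radii decrease geometrically, so the changes made after Lemma 3 total at most $C$ in value. Hence $F(0)-F(p^\star)\le C\varepsilon(m+1)$. The same bound holds for $\|D^jF\|$ outside the first core, and $\|p^\star\|\le Cm+r_0$. For small $c_1$ and $\varepsilon_0$, we have $C\varepsilon(m+1)\le\Delta_*$ and $Cm+r_0\le R$.

Inside the first core, (15) and the size of the last core give
$$
\|D^3F\|\le\frac{C\varepsilon}{r_*^2}\le\frac{CM_3}{C_1},\qquad
\|D^2F\|\le\frac{C\varepsilon}{r_*}=O(\varepsilon^{1/2}),\qquad
\|\nabla F\|\le C\varepsilon\phi^{N/2}=O(\varepsilon^{3/4}).
$$
The constant $C$ here does not depend on $C_1$. Taking $C_1$ large and then $\varepsilon_0$ small gives $F\in\mathscr F(R)$.

On this field the strategy receives exactly the answers above. It must therefore stop at the point placed in the fictitious scan. That point is outside the last core and is not $\varepsilon$-stationary, a contradiction. Hence $K\ge m+N-1$, which gives (14).

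(b) Start with $f=\|\cdot\|$ and core $B(0,r_0)$. Move the core $n=\lfloor\log(r_0/r_*)/\log(2\phi^2)\rfloor$ times. Each time, use $\eta=\frac12$, a fixed flat circle through the center, and an independent uniform choice among the three discs of Lemma 4. All radii are at least $r_*$, so smoothing and scaling as in (a) give a random field in $\mathscr F(R)$. Its values outside the $i$th new core depend only on the first $i$ choices.

Fix the random seed of the strategy, and consider the at most $K+2$ scans that include the fictitious one. Before answering a scan, reveal choices one at a time until its circle misses the latest core or all choices are revealed. Each newly revealed core is missed with conditional probability at least $\frac13$. So each scan reveals at most three choices in expectation.

Success forces the fictitious scan to meet every core, and then all $n$ choices are revealed. Averaging over the seed and applying Markov's inequality gives $(1-\delta)n\le3(K+2)$. For small $\varepsilon$ we have $n\ge c\log(M_3/\varepsilon)$, which proves (b). ∎

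Let $K^*(\varepsilon,R)$ be the least move budget with which a deterministic strategy solves the problem of Section II for all $F\in\mathscr F(R)$ and all noise allowed by Assumption 2. Zero noise is allowed, so Theorems 1 and 2 both apply.

**Corollary 1 (Optimal move count).** Fix all parameters other than $\varepsilon$. As $\varepsilon\to0$,
$$
K^*(\varepsilon,\infty)=\Theta(1/\varepsilon).
$$
For each finite $R\ge\ell$ and all sufficiently small $\varepsilon$,
$$
c\,\frac R\ell-C\ \le\ K^*(\varepsilon,R)-\frac12\log_\phi\frac{M_3\ell^2}{\varepsilon}\ \le\ C\,\frac R\ell .
$$

The first statement gives the exact order on the field class of [1]. The second determines the dependence on $\varepsilon$ up to an additive constant. In particular, for fixed $R\ge2\pi\rho$, complete circular scans save only a bounded number of moves over scans of any fixed positive angle.

## VI. Numerical Example

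We evaluate the formulas for the example of [1], where $\rho=3$ m, $\bar\alpha=240^\circ$ and $M_3\approx5.28\times10^{-4}$. These are calculated values, not simulation results.

By (2), the guarantee of [1] cannot apply below $\varepsilon\approx3.2\times10^{-3}$, however the scan is designed. Our strategy has $\lambda\approx1.15$ m. Its fine stage takes 6, 12 and 19 scans for $\varepsilon=10^{-3}$, $10^{-6}$ and $10^{-9}$, respectively. Each further factor of ten in accuracy costs about $\frac12\log_\phi10\approx2.39$ moves.

The first two stages add a number of moves that is bounded independently of $\varepsilon$. Their constants are large and have not been optimized, so we claim no practical advantage at coarse tolerances.

## VII. Conclusion

Under the field, noise and exact-motion assumptions of [1], using partial scans as cuts removes the accuracy floor and reduces the worst-case move count from $O(\varepsilon^{-2})$ to $O(\varepsilon^{-1})$. For sources within a fixed distance $R\ge\ell$, the count is $\frac12\log_\phi(1/\varepsilon)+O(1)$. Both bounds are sharp for deterministic strategies as $\varepsilon\to0$. We have not determined the best constant for randomized strategies, the least number of measurements compatible with these move counts, or the effect of motion errors.

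## References

[1] B. Wang and I. Sitaldin, "Partial-scan-and-move source seeking for mobile robots," arXiv:2609.23786, 2026.

[2] C. Zhang, D. Arnold, N. Ghods, A. Siranosian, and M. Krstic, "Source seeking with non-holonomic unicycle without position measurement and with tuning of forward velocity," *Systems & Control Letters*, vol. 56, no. 3, pp. 245–252, 2007.

[3] J. Cochran and M. Krstic, "Nonholonomic source seeking with tuning of angular velocity," *IEEE Transactions on Automatic Control*, vol. 54, no. 4, pp. 717–731, 2009.

[4] S.-J. Liu and M. Krstic, "Stochastic source seeking for nonholonomic unicycle," *Automatica*, vol. 46, no. 9, pp. 1443–1453, 2010.

[5] E. Burian, D. R. Yoerger, A. Bradley, and H. Singh, "Gradient search with autonomous underwater vehicles using scalar measurements," in *Proc. IEEE Symposium on Autonomous Underwater Vehicle Technology*, 1996, pp. 86–98.

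[6] P. Ögren, E. Fiorelli, and N. E. Leonard, "Cooperative control of mobile sensor networks: Adaptive gradient climbing in a distributed environment," *IEEE Transactions on Automatic Control*, vol. 49, no. 8, pp. 1292–1302, 2004.

[7] S. A. Vavasis, "Black-box complexity of local minimization," *SIAM Journal on Optimization*, vol. 3, no. 1, pp. 60–80, 1993.

[8] S. Bubeck and D. Mikulincer, "How to trap a gradient flow," arXiv:2001.02968, 2020.

[9] A. Hollender and M. Zampetakis, "The computational complexity of finding stationary points in non-convex optimization," *Mathematical Programming*, vol. 213, pp. 281–341, 2025.

[10] H. Zhou, M. Sugiyama, and T. Suzuki, "Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds," arXiv:2610.02791, 2026.

[11] Y. Sun and C. Bao, "Deterministic query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle," arXiv:2612.44190.

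[12] S. Chewi, S. Bubeck, and A. Salim, "On the complexity of finding stationary points of smooth functions in one dimension," arXiv:2209.07513, 2022.

[13] J. Kiefer, "Sequential minimax search for a maximum," *Proceedings of the American Mathematical Society*, vol. 4, no. 3, pp. 502–506, 1953.

[14] P. Krolak and L. Cooper, "An extension of Fibonaccian search to several variables," *Communications of the ACM*, vol. 6, no. 10, 1963.
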